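# Umlaut information and entanglement-assisted codes beyond the Plotkin bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-rate error exponent of a classical channel when sender and receiver share an arbitrary finite-dimensional entangled state and have no feedback. For every binary-input symmetric channel, entanglement together with one noiseless bit for the whole block attains the channel umlaut information $U$. This is the non-signalling optimum, and twice the unassisted exponent. Without the noiseless bit, the exponent of such a channel lies between $\frac23U$ and $\frac23U+4\log2$. For erasure channels with at least four inputs, entanglement alone attains $U$. For a general channel with input alphabet $\mathcal X$, we determine the exponent with the noiseless bit up to an additive $2\log|\mathcal X|$.

These results rest on codes that violate the Plotkin bound. Binary entanglement-assisted codes of positive rate correct any fraction below $1/3$ of adversarial errors, with a failure probability that can be made arbitrarily small at fixed block length by enlarging the entangled state. The fraction $1/3$ is optimal.

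## I. Introduction

### A. Motivation and background

The zero-rate error exponent describes how reliably a noisy channel can be used at a small positive rate. For a classical channel $W$ from $\mathcal X$ to $\mathcal Y$ with vanishing zero-error capacity, it is known in two extreme settings. Without assistance, it is given by [1, 2]

$$E^{\emptyset}(0^+,W)=\max_{P}\sum_{x,x'}P(x)P(x')\,d_B(x,x'),\qquad d_B(x,x'):=-\log\sum_y\sqrt{W(y|x)W(y|x')}.\tag{1}$$

With non-signalling assistance, it equals the *channel umlaut information* [3]

$$U(W):=\sup_{P_X}\min_{Q_Y}D(P_XQ_Y\|P_XW_{Y|X})=\sup_P\Big(-\log\sum_y\prod_xW(y|x)^{P(x)}\Big).\tag{2}$$

The same value holds for *activated* non-signalling codes, which may use one additional noiseless bit for the entire block [4].

Shared entanglement lies between these two settings. Schmitt, Girardi and Burri [5] introduced the *channel tumula information*, in which both marginals in the first argument of (2) are minimized, and examined it as a candidate for the entanglement-assisted exponent. They excluded it by showing that it never exceeds $\log|\mathcal X|$. This leaves open what the entanglement-assisted exponent is, and whether the umlaut information has any bearing on it. A related question about low rates was posed in [4].

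Entanglement does not increase the capacity of a classical channel [6]. For specially designed channels, it can increase the number of messages sent without error [7], increase the zero-error capacity [8], or reduce the one-shot error probability [9].

For binary inputs, there is a specific reason to expect no gain in the exponent. On the binary symmetric channel, (1) is half of (2), and this factor reflects the Plotkin bound [10]: a large binary code has relative distance at most $1/2+o(1)$. Cubitt et al. [11] proved that exact zero-error codes with finite-dimensional entanglement obey Schrijver's bound [12], which implies the Plotkin bound. Further restrictions on exact codes were found in [13], and the role of the shared state in perfect strategies and exact codes is studied in [14–16].

An error exponent, however, does not require an exact code. It suffices that the code fails much less often than the channel does. We show that this distinction removes the Plotkin barrier.

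### B. Overview of results

Our main construction (Theorem 1) gives codes of positive rate in which the sender's measurement produces a one-bit flag and a binary word. Apart from an event of arbitrarily small probability, two different messages lead to different flags, to orthogonal states at the receiver, or to *nearly complementary* words.

As a first consequence, the largest fraction of adversarial errors that binary codes can correct in this sense rises from $1/4$ to exactly $1/3$. With a noiseless bit, or with at least four letters, it is $1/2$ (Theorem 2).

We then derive single-letter bounds on the zero-rate exponent of every classical channel, with activation (Theorem 4) and without it (Theorem 6). Table I shows the cases in which they are sharp, or sharp to leading order at low noise. In particular, for binary-input symmetric channels and erasure channels, the umlaut information is an entanglement-assisted error exponent. We also obtain the exact exponent of the quantum erasure channel (Corollary 8).

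| Reference | Assistance | Binary-input symmetric channel | $q$-ary erasure channel, $q\ge4$ |
|---|---|---|---|
| [1, 2] | none | $\frac12U$ | $(1-\frac1q)U$ |
| Corollaries 7, 8 | entanglement | between $\frac23U$ and $\frac23U+4\log2$ | $U$ |
| Corollaries 5, 8 | entanglement and one bit | $U$ | $U$ |
| [3, 4] | non-signalling | $U$ | $U$ |

*Table I. Zero-rate error exponents in terms of the channel umlaut information $U$.*

The construction has three steps.

1. We find measurements whose outcomes can be treated either as nearly equal or as different nearly everywhere, at the price of a correction of small rank and small trace norm. They are built from Grover's diffusion operator [17]. The analysis uses symmetrization and dual polynomials, as in work on the approximate degree of OR [18]. Low-rank corrections of a similar kind occur in matrix rigidity [19].
2. We iterate this effect until the outcomes can be treated as nearly complementary.
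3. We move the correction into sectors of ever smaller probability, in a way that resembles embezzlement and coherent state exchange [20, 21]. Only neighbouring sectors interfere, so one flag bit separates them.

*Outline.* Section II fixes the notation and the coding models. Section III states the construction and its consequence for adversarial errors. Section IV treats error exponents. The longer proofs are in the appendices.

## II. Preliminaries

All alphabets are finite and all Hilbert spaces are finite-dimensional. Logarithms are natural, $[M]=\{0,\dots,M-1\}$, and $d_H$ is the Hamming distance. We write $\|\cdot\|_p$ for the Schatten (quasi-)norm and take inverses on the support. The fidelity of positive semidefinite operators is $F(\alpha,\beta):=\|\sqrt\alpha\sqrt\beta\|_1$.

### A. Divergences and channel quantities

For $s\in(0,1)$, let

$$\mu_s(x,x'):=-\log\sum_yW(y|x)^{1-s}W(y|x')^s\in[0,\infty].$$

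Then $d_B=\mu_{1/2}$, and $d_C:=\sup_s\mu_s$ is the Chernoff distance. We use three single-letter quantities:

$$E_\circ(W):=\sup_{s\in(0,1)}\ \sup_{k\ge2}\ \max_{c:\mathbb Z_k\to\mathcal X}\ \frac1k\sum_{j\in\mathbb Z_k}\mu_s(c_j,c_{j+1}),$$

$$E_3(W):=\max_{c_1,c_2,c_3\in\mathcal X}\frac13\sum_{i<j}d_C(c_i,c_j),\qquad E_4(W):=\max_{c_1,\dots,c_4\in\mathcal X}\frac16\sum_{i<j}d_B(c_i,c_j).$$

Letters may be repeated in all three.

The *overlap* of two inputs $z,z'$ of a channel $V$ is $\pi(z,z'):=\sum_y\min\{V(y|z),V(y|z')\}$. For $V=W^n$ and words $x,x'$, put $\mu_s(x,x'):=\sum_i\mu_s(x_i,x'_i)$. Then

$$\exp\Big(-\sup_s\mu_s(x,x')-c_W\sqrt n\Big)\le\pi(x,x')\le\exp\Big(-\sup_s\mu_s(x,x')\Big),\tag{3}$$

where $c_W$ depends only on $W$. The upper bound follows from $\min\{a,b\}\le a^{1-s}b^s$. The lower bound is the two-codeword bound of Shannon, Gallager and Berlekamp [2].

A channel is *binary-input symmetric* if $\mathcal X=\{0,1\}$ and an involution of $\mathcal Y$ exchanges $W(\cdot|0)$ and $W(\cdot|1)$. In this case $s\mapsto\mu_s(0,1)$ is concave and symmetric about $1/2$. Hence (2) gives

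$$U(W)=d_C(0,1)=d_B(0,1).\tag{4}$$

### B. Entanglement-assisted codes

To send a message $m\in[M]$, Alice measures her part of a shared state and uses the outcome $z$ as the channel input. Bob is left with a subnormalized state $\rho^m_z\ge0$, and

$$\sum_z\rho^m_z=\rho\quad\text{for all }m,\tag{5}$$

where $\rho$ is his marginal. Conversely, every family satisfying (5) is realized on a purification of $\rho$ by the POVM elements $(\rho^{-1/2}\rho^m_z\rho^{-1/2})^{\mathsf T}$, see [7]. We call such a family an *encoder*. On receiving $y$, Bob applies a POVM $(\Lambda^m_y)_{m\in[M]}$.

Let $\varepsilon^{\rm EA}(M,V)$ be the infimum of the average error probability on a channel $V$, over all such codes of any finite dimension. We define

$$E^{\rm EA}(0^+,W):=\lim_{R\to0^+}\liminf_{n\to\infty}-\frac1n\log\varepsilon^{\rm EA}(\lceil e^{nR}\rceil,W^n).$$

The activated exponent $E^{\rm EA,a}(0^+,W)$ is defined in the same way with $W^n\times I_2$ in place of $W^n$. Here $I_2$ is one noiseless bit from Alice to Bob. Entanglement is non-signalling, so the results of [3, 4] recalled above give

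$$E^\emptyset(0^+,W)\le E^{\rm EA}(0^+,W)\le E^{\rm EA,a}(0^+,W)\le U(W).\tag{6}$$

## III. Codes beyond the Plotkin bound

The following theorem is the basis of all our achievability results. For $k=2$, condition (b) says that $u$ and $u'$ are nearly complementary.

**Theorem 1 (Nearly complementary codewords).** *Let $k\ge2$ and $\gamma\in(0,1)$. There are $R>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every $\varepsilon\in(0,1)$, there are a finite-dimensional state $\rho$ and operators $\rho^m_{f,u}\ge0$, indexed by $m\in[\lceil e^{Rn}\rceil]$, $f\in\{0,1\}$ and $u\in\mathbb Z_k^n$, such that:*

*(a) For every $m$, we have $\sum_{f,u}\rho^m_{f,u}\le\rho$ and $\sum_{f,u}\operatorname{Tr}\rho^m_{f,u}\ge1-\varepsilon$.*

*(b) If $m<m'$ and $\rho^m_{f,u}\rho^{m'}_{f,u'}\ne0$, then $u'_i=u_i+1$ for at least $(1-\gamma)n$ indices $i$.*

*Proof.* See Appendix A. ∎

The remainder $\rho-\sum_{f,u}\rho^m_{f,u}$ completes this family to an encoder. When the corresponding outcome occurs, Alice sends an arbitrary input, and we count the event as an error. Note that neither $R$ nor $n_0$ depends on $\varepsilon$.

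Now suppose that Alice sends a word $x\in[q]^n$. An adversary who knows the code, the message and $x$ may change up to $t$ symbols. The *failure probability* of the code is

$$\max_m\sum_x\ \max_{y:\,d_H(x,y)\le t}\operatorname{Tr}[\rho^m_x(\mathbb 1-\Lambda^m_y)].$$

We call a fraction $\tau$ *correctable* if there is $R>0$ such that, for each sufficiently large $n$, the infimum of the failure probability over codes with $\lceil e^{Rn}\rceil$ messages and $t=\lfloor\tau n\rfloor$ is zero. Let $\tau_q$ be the supremum of the correctable fractions. Let $\tau_q^{\rm a}$ be the same supremum when Alice may also send one bit that the adversary cannot change.

The infimum is taken at fixed block length. With shared randomness alone, it vanishes only if a deterministic code corrects $t$ errors. The classical threshold is therefore the Plotkin value $\frac12(1-\frac1q)$.

**Theorem 2 (Thresholds for adversarial errors).** *We have*

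$$\tau_2=\frac13,\qquad\tau_q=\frac12\ \text{ for }q\ge4,\qquad\tau_q^{\rm a}=\frac12\ \text{ for }q\ge2.$$

*Moreover, if $q=2$ and $t\ge n/3$, then every code with at least three messages and no additional bit has failure probability at least $2^{-18n-2}$.*

*Proof.* See Appendix B. ∎

The value $1/3$ is also Berlekamp's threshold for binary codes with noiseless feedback [22]. In Theorem 2, Bob sends nothing.

**Remark 3 (Exact codes).** For $q=2$, $\tau\in(\frac14,\frac13)$ and large $n$, the infimum in Theorem 2 is not attained, because exact finite-dimensional codes obey the Plotkin bound [11]. Such non-attainment is known for nonlocal games [23]. The argument of [11] uses the numbers $\operatorname{Tr}[\rho^m_x\rho^{m'}_{x'}]/\operatorname{Tr}\rho^2$, and in large dimension an event of tiny probability can dominate them. For fixed $k$ and $\gamma$, our construction uses $O(n\log(2/\varepsilon))$ qubits per party. Its rate is very small, and we have not optimized it.

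## IV. Operational interpretation in zero-rate communication

### A. Entanglement with activation

The following theorem determines the activated exponent of every classical channel up to a constant that depends only on the size of the input alphabet.

**Theorem 4 (Activated exponent).** *For every classical channel $W$,*

$$E_\circ(W)\le E^{\rm EA,a}(0^+,W)\le\min\{U(W),\ E_\circ(W)+2\log|\mathcal X|\}.$$

*Proof.* See Appendix C.2. ∎

The bounds coincide whenever $E_\circ(W)=U(W)$. This gives an interpretation of the umlaut information in terms of entanglement.

**Corollary 5 (Umlaut information as an entanglement-assisted exponent).** *For every binary-input symmetric channel $W$ with $U(W)<\infty$,*

$$E^{\rm EA,a}(0^+,W)=U(W)=2E^\emptyset(0^+,W).$$

*For the binary symmetric channel with crossover probability $p\in(0,1)$, this value is $-\log\big(2\sqrt{p(1-p)}\big)$.*

*Proof.* Taking $k=2$ and $s=1/2$ gives $E_\circ(W)\ge d_B(0,1)$. Now use (4), Theorem 4 and (1). ∎

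### B. Entanglement without activation

Without the noiseless bit, the flag of Theorem 1 must pass through the noisy channel. The exponent is then bounded by quantities that involve only three or four input letters.

**Theorem 6 (Non-activated exponent).** *For every classical channel $W$,*

$$E_4(W)\le E^{\rm EA}(0^+,W)\le\min\{U(W),\ E_3(W)+4\log|\mathcal X|\}.$$

*Proof.* See Appendix C.3. ∎

**Corollary 7 (Gain from entanglement).**

*(a) For every binary-input symmetric channel $W$,*

$$\tfrac23U(W)\le E^{\rm EA}(0^+,W)\le\tfrac23U(W)+4\log2.$$

*In particular, for the binary symmetric channel, $E^{\rm EA}(0^+,W)/U(W)\to2/3$ as $p\to0$.*

*(b) For every classical channel with $0<E^\emptyset(0^+,W)<\infty$, we have $E^{\rm EA}(0^+,W)>E^\emptyset(0^+,W)$.*

*Proof.* For (a), equation (4) gives $E_3(W)=E_4(W)=\frac23U(W)$.

For (b), draw $c_1,\dots,c_4$ independently from a maximizer in (1). The mean of $\frac16\sum_{i<j}d_B(c_i,c_j)$ is $E^\emptyset(0^+,W)>0$. This random variable vanishes with positive probability, so $E_4(W)$ is strictly larger than its mean. ∎

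Part (a) shows that the noiseless bit in Corollary 5 cannot be dropped when $U(W)>12\log2$.

### C. The case of erasure channels

For erasure channels with enough inputs, the bounds of Theorem 6 coincide, and activation is unnecessary.

**Corollary 8 (Erasure channels).** *Let $p\in(0,1)$.*

*(a) For the $q$-ary erasure channel $W$ with erasure probability $p$ and $q\ge4$,*

$$E^{\rm EA}(0^+,W)=E^{\rm EA,a}(0^+,W)=U(W)=\log(1/p).$$

*(b) For the quantum erasure channel with erasure probability $p$ and input dimension $d\ge2$, the zero-rate exponent of entanglement-assisted classical communication is $\log(1/p)$.*

*Proof.* In (a), distinct letters satisfy $d_B=\log(1/p)$, so $E_4(W)=\log(1/p)$. Equation (2) gives $U(W)=\log(1/p)$. Now apply Theorem 6 and (6).

In (b), dense coding [24] produces the $d^2$-ary erasure channel, so (a) gives achievability. Conversely, all $n$ systems are erased with probability $p^n$, and Bob's state is then independent of the message. Thus every code with $M$ messages has error probability at least $p^n(1-1/M)$. ∎

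Three questions remain open. We do not know the exact non-activated exponent of the binary symmetric channel at a fixed crossover probability. We do not know the exact activated exponent when $E_\circ(W)<U(W)$. Finally, Theorem 2 does not determine the ternary threshold $\tau_3$.

## Appendix A: Proof of Theorem 1

### 1. Approximate supports

For an operator $X$ on a Hilbert space $\mathcal H$, let

$$\nu(X):=\frac{\operatorname{rank}X+\|X\|_1}{\dim\mathcal H}.$$

This quantity is subadditive and is unchanged by multiplication with unitaries. It satisfies $\nu(\mathbb 1)=2$, $\nu(X\otimes\mathbb 1)=\nu(X)$ and $\nu(X\otimes Y)\le\nu(X)\nu(Y)$. Hence, if $\nu(\mathbb 1-Z_i)\le\varepsilon$ for $i=1,\dots,N$, expanding the tensor product gives

$$\nu(\mathbb 1-Z_1\otimes\dots\otimes Z_N)\le(1+\varepsilon)^N-1.\tag{A1}$$

In this appendix, all measurements are projective, and zero projections are allowed. The members of a family of measurements act on the same space.

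Let $A=(A_x)$ and $A'=(A'_{x'})$ be measurements, and let $\mathcal R$ be a set of pairs of outcomes. An operator $Z$ is *supported on $\mathcal R$* if

$$A_xZA'_{x'}=0\quad\text{for all }(x,x')\notin\mathcal R.$$

We say that $(A,A')$ *$\varepsilon$-fits* $\mathcal R$ if some $Z$ supported on $\mathcal R$ satisfies $\nu(\mathbb 1-Z)\le\varepsilon$. No bound on the operator norm of $Z$ is required. For this reason, one pair of measurements can fit two disjoint sets.

### 2. Measurements that are both close and far

**Lemma 9.** *Let $M\ge2$ and $\eta,\varepsilon\in(0,1)$. There are an alphabet $\mathcal A$, a length $N$ and measurements $(B^m)_{m\in[M]}$ with outcomes in $\mathcal A^N$ such that, for all $m\ne m'$, the pair $(B^m,B^{m'})$ $\varepsilon$-fits both $\{d_H\le\eta N\}$ and $\{d_H\ge(1-\eta)N\}$.*

*Proof.* Choose positive integers $\lambda,r,t,J$, in this order, such that

$$e^{-\lambda(1-\cos(2\pi/M))/2}\le\frac\varepsilon4,\qquad\sum_{j>r}\frac{(2\lambda)^j}{j!}\le\frac\varepsilon2,\qquad t\ge\frac r\eta,\qquad\Big(1-\frac1t\Big)^J\le\eta.\tag{A2}$$

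Let $Q\ge2$ be an integer to be fixed below, and put $L=\lambda Q$. On $(\mathbb C^Q)^{\otimes L}$, let $\Pi_j$ project the $j$th factor onto the uniform superposition of the basis vectors. Put $G=\sum_j\Pi_j$ and $\omega=e^{2\pi i/M}$, and define

$$B^m_b:=\omega^{-mG}|b\rangle\langle b|\,\omega^{mG},\qquad b\in[Q]^L.$$

We first show that each pair $\varepsilon$-fits both $\{d_H\le r\}$ and $\{d_H>J\}$.

Fix $m\ne m'$ and put $\zeta=\omega^{m-m'}$. For a function $h$ on $\{0,\dots,L\}$, let $Z=\mathbb 1-\zeta^{-G}h(G)$. Then

$$B^m_bZB^{m'}_{b'}=0\iff\langle b|\big(\zeta^G-h(G)\big)|b'\rangle=0.\tag{A3}$$

Under the normalized trace, the eigenvalues of $G$ are distributed as $\xi\sim\mathrm{Bin}(L,1/Q)$. Therefore

$$\nu(\mathbb 1-Z)=\Pr[h(\xi)\ne0]+\mathbb E|h(\xi)|.$$

We have $\mathbb E\binom\xi j=\binom LjQ^{-j}\le\lambda^j/j!$. Thus every moment of $\xi$ is bounded uniformly in $Q$. Moreover, (A2) gives

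$$\Pr[\xi>r]\le\mathbb E\binom{\xi}{r+1}\le\frac\varepsilon2,\qquad|\mathbb E\zeta^\xi|=\Big(1-\frac2Q\Big(1-\frac1Q\Big)(1-\operatorname{Re}\zeta)\Big)^{L/2}\le\frac\varepsilon4.\tag{A4}$$

*Small distances.* Take $h(w)=\sum_{j>r}\binom wj(\zeta-1)^j$. This function vanishes for $w\le r$, and $\mathbb E|h(\xi)|\le\varepsilon/2$ by (A2). Hence $\nu(\mathbb 1-Z)\le\varepsilon$. By the binomial theorem, $\zeta^G-h(G)$ is a polynomial of degree at most $r$ in $G$. Each of its monomials in the $\Pi_j$ acts on at most $r$ factors. By (A3), $Z$ is supported on $\{d_H\le r\}$.

*Large distances.* Let $e_1,\dots,e_L$ be independent Bernoulli variables of mean $1/Q$, with sum $\xi$. Expanding in the joint spectral projections of the $\Pi_j$ gives, for any function $g$,

$$\langle b|g(G)|b'\rangle=\mathbb E\Big[g(\xi)\prod_{j:\,b_j\ne b'_j}\frac{Qe_j-1}{Q-1}\Big].$$

Given $\xi$, a product of $i$ distinct variables $e_j$ has mean $\binom\xi i/\binom Li$. So the right-hand side equals $\mathbb E[g(\xi)\varphi(\xi)]$ for a polynomial $\varphi$ of degree at most $d_H(b,b')$ that does not depend on $g$. By (A3), $Z$ is supported on $\{d_H>J\}$ as soon as

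$$\mathbb E[h(\xi)\varphi(\xi)]=\mathbb E[\zeta^\xi\varphi(\xi)]\quad\text{for all polynomials }\varphi\text{ of degree at most }J.\tag{A5}$$

For a positive integer $\Delta$, let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials for the nodes $w_i=r+1+i\Delta$. We have $\ell_i(w)=p_i((w-r-1)/\Delta)$, where the $p_i$ are the Lagrange polynomials for the nodes $0,\dots,J$. As $\Delta\to\infty$, the polynomial $\ell_i$ therefore tends coefficientwise to the constant $\delta_{i0}$. By the uniform moment bounds, we can fix $\Delta$ such that

$$\sum_{i=0}^J\mathbb E|\ell_i(\xi)-\delta_{i0}|\le\frac\varepsilon4\quad\text{for every }Q\ge2.$$

Now fix $Q$ with $L\ge w_J$. Define

$$h(w_i):=\frac{\mathbb E[\zeta^\xi\ell_i(\xi)]}{\Pr[\xi=w_i]},$$

and let $h$ vanish elsewhere. The interpolation formula $\varphi=\sum_i\varphi(w_i)\ell_i$ proves (A5). The function $h$ vanishes for $w\le r$, and

$$\mathbb E|h(\xi)|=\sum_i\big|\mathbb E[\zeta^\xi\ell_i(\xi)]\big|\le|\mathbb E\zeta^\xi|+\frac\varepsilon4\le\frac\varepsilon2.$$

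By (A4), we again have $\nu(\mathbb 1-Z)\le\varepsilon$.

*Amplification.* It remains to relabel the outcomes. Let $\mathcal A=[Q]^L$ and $N=t^L$. For $v\in[t]^L$, let $a_v(b)\in\mathcal A$ be the word obtained from $b$ by replacing $b_j$ with $0$ whenever $v_j\ne0$. The map $b\mapsto(a_v(b))_v\in\mathcal A^N$ is injective. The images of $b$ and $b'$ agree in a fraction $(1-1/t)^{d_H(b,b')}$ of the positions. By (A2), this fraction is at least $1-\eta$ if $d_H(b,b')\le r$, and at most $\eta$ if $d_H(b,b')>J$. ∎

### 3. Iteration and positive rate

Fix $k\ge2$. For $g\in\mathbb Z_k$, let $\mathcal R_{g,\delta}$ be the set of pairs of words $(u,u')$ over $\mathbb Z_k$ such that $u'_i-u_i=g$ in at least a fraction $\delta$ of the positions.

Call $\delta\in[0,1]$ *attainable* if, for all $M\ge2$ and $\varepsilon>0$, there are a length $n\ge1$ and $M$ measurements with outcomes in $\mathbb Z_k^n$ such that every ordered pair of distinct members $\varepsilon$-fits $\mathcal R_{g,\delta}$ for every $g\in\mathbb Z_k$.

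**Lemma 10.** *Every $\delta\in[0,1)$ is attainable.*

*Proof.* The value $0$ is attainable with $Z=\mathbb 1$, and every value below an attainable one is attainable. We show that if $\delta$ is attainable, then so is

$$\delta':=(1-\eta)\frac{1+(k-1)\delta}{k}$$

for every $\eta\in(0,1)$. The supremum $\delta^*$ of the attainable values then satisfies $k\delta^*\ge1+(k-1)\delta^*$, so $\delta^*=1$.

*Step 1: Concatenation.* Fix $M$ and $\varepsilon_1\in(0,1)$. Take $(B^m)$ from Lemma 9 with parameters $M,\eta,\varepsilon_1$. For each pair $m\ne m'$, fix operators $Z_0$ and $Z_1$ that witness the fit to small and to large distances, respectively.

Next, take measurements $(A^c)_{c\in\mathcal A}$ with outcomes in $\mathbb Z_k^n$ that attain $\delta$ with accuracy $\varepsilon_2$. The number $\varepsilon_2$ will depend only on the objects already fixed. For $u=(u_1,\dots,u_N)$ with blocks $u_i\in\mathbb Z_k^n$, define the projective measurement

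$$C^m_u:=\sum_{a\in\mathcal A^N}B^m_a\otimes A^{a_1}_{u_1}\otimes\dots\otimes A^{a_N}_{u_N}.$$

For $m\ne m'$, we have

$$C^m_u(Z_0\otimes\mathbb 1)C^{m'}_{u'}=\sum_{a,a'}B^m_aZ_0B^{m'}_{a'}\otimes\bigotimes_iA^{a_i}_{u_i}A^{a'_i}_{u'_i}.$$

A nonzero term has $a_i=a'_i$ for at least $(1-\eta)N$ indices. For these indices, projectivity forces $u_i=u'_i$. Thus $(C^m,C^{m'})$ $\varepsilon_1$-fits $\mathcal R_{0,1-\eta}$.

Now fix $g\in\mathbb Z_k$. For $c\ne c'$, let $Y^{cc'}$ witness that $(A^c,A^{c'})$ $\varepsilon_2$-fits $\mathcal R_{g,\delta}$, and put $Y^{cc}=\mathbb 1$. Define

$$Z:=\sum_{a,a'}B^m_aZ_1B^{m'}_{a'}\otimes\bigotimes_iY^{a_ia'_i}.$$

Then

$$C^m_uZC^{m'}_{u'}=\sum_{a,a'}B^m_aZ_1B^{m'}_{a'}\otimes\bigotimes_iA^{a_i}_{u_i}Y^{a_ia'_i}A^{a'_i}_{u'_i}.$$

A nonzero term has $a_i\ne a'_i$ for at least $(1-\eta)N$ indices, and $(u_i,u'_i)\in\mathcal R_{g,\delta}$ for each of them. So $Z$ is supported on $\mathcal R_{g,(1-\eta)\delta}$. By (A1),

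$$\nu(Z-Z_1\otimes\mathbb 1)\le\big((1+\varepsilon_2)^N-1\big)\sum_{a,a'}\nu(B^m_aZ_1B^{m'}_{a'}).$$

Neither $N$ nor the last sum depends on the family $(A^c)$. We can therefore choose $\varepsilon_2$ so that the right-hand side is at most $\varepsilon_1$ for all $m\ne m'$. Then $(C^m,C^{m'})$ $2\varepsilon_1$-fits $\mathcal R_{g,(1-\eta)\delta}$ for every $g$.

*Step 2: Shifts.* Take the tensor product of $k^M$ copies of the space from Step 1, indexed by $v\in\mathbb Z_k^M$. The $m$th new measurement applies $C^m$ to every copy, adds $v_m$ to each symbol obtained from copy $v$, and concatenates the results.

Fix $m\ne m'$ and $g$. A fraction $1/k$ of the copies satisfy $v_{m'}-v_m=g$. On these copies, use the operator supported on $\mathcal R_{0,1-\eta}$. On every other copy, use the operator supported on $\mathcal R_{g-v_{m'}+v_m,(1-\eta)\delta}$. With respect to the new measurements, the tensor product of these operators is supported on $\mathcal R_{g,\delta'}$. By (A1), it witnesses a fit with accuracy $(1+2\varepsilon_1)^{k^M}-1$. This tends to zero with $\varepsilon_1$. ∎

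**Lemma 11.** *For every $\gamma\in(0,1)$ there is $R>0$ such that the following holds for all sufficiently large $n$. There are $M\ge e^{Rn}$ measurements with outcomes in $\mathbb Z_k^n$ such that every ordered pair of distinct members $\frac1{4M^3}$-fits $\mathcal R_{1,1-\gamma}$.*

*Proof.* Put $\beta=\gamma/4$ and choose an integer $q>1/\beta$. By the Gilbert–Varshamov bound, there is $R_0>0$ such that, for all large $N$, some code in $[q]^N$ has minimum distance at least $(1-\beta)N$ and size $M\ge e^{R_0N}$. Also $M\le q^N$.

Choose $\varepsilon\in(0,1)$ with $4\varepsilon^\beta\le1/(4q^3)$. Lemma 10 gives measurements $(A^j)_{j\in[q]}$, with outcomes of some length $n_1$, whose distinct pairs $\varepsilon$-fit $\mathcal R_{1,1-\beta}$. To a codeword $c$ we assign the measurement $A^{c_1}\otimes\dots\otimes A^{c_N}$.

Let $c\ne c'$ be codewords. In each position with $c_i\ne c'_i$, write $\mathbb 1=Y_i+\Gamma_i$, where $Y_i$ is supported on $\mathcal R_{1,1-\beta}$ and $\nu(\Gamma_i)\le\varepsilon$. Then $\nu(Y_i)\le3$. Expand the identity on the product space accordingly, and let $Z$ be the sum of the terms with at most $\beta N$ factors $\Gamma_i$.

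Each of these terms has at least $(1-2\beta)N$ factors $Y_i$. Hence $Z$ is supported on $\mathcal R_{1,1-3\beta}$. The remaining terms give

$$\nu(\mathbb 1-Z)\le\varepsilon^{\beta N}(1+3)^N\le(4q^3)^{-N}\le\frac1{4M^3}.$$

For a general large $n$, take $N=\lfloor n/n_1\rfloor$ and pad all outcomes with zeros. The claim follows with $R=R_0/(2n_1)$. ∎

### 4. Removing the correction with one bit

**Lemma 12.** *Let $M\ge2$, and let $(A^m)_{m\in[M]}$ be measurements on $\mathcal H$ such that $(A^m,A^{m'})$ $\frac1{4M^3}$-fits $\mathcal R$ for all $m<m'$. For every $K\ge1$, there are a finite-dimensional state $\rho$ and operators $\rho^m_{f,u}\ge0$, with $f\in\{0,1\}$, such that*

$$\sum_{f,u}\rho^m_{f,u}\le\rho,\qquad\sum_{f,u}\operatorname{Tr}\rho^m_{f,u}\ge1-2^{-K},$$

*and $\rho^m_{f,u}\rho^{m'}_{f,u'}=0$ whenever $m<m'$ and $(u,u')\notin\mathcal R$.*

*Proof.* Put $\varepsilon=1/(4M^3)$ and $D=\dim\mathcal H$. For $m<m'$, let $Z_{mm'}=\mathbb 1-\Gamma_{mm'}$ witness the fit.

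*Step 1: Exact orthogonality.* The singular value decomposition gives a space $\mathcal E_{mm'}$ of dimension $\operatorname{rank}\Gamma_{mm'}\le\varepsilon D$ and maps $S_{mm'},S_{m'm}:\mathcal E_{mm'}\to\mathcal H$ with

$$S_{mm'}S_{m'm}^\dagger=-\Gamma_{mm'},\qquad\|S_{mm'}\|_2^2=\|S_{m'm}\|_2^2=\|\Gamma_{mm'}\|_1\le\varepsilon D.$$

Let $\mathcal E=\bigoplus_{m<m'}\mathcal E_{mm'}$. Let $S_m:\mathcal E\to\mathcal H$ act as $S_{mm'}$ on the summand of the pair $\{m,m'\}$, and as zero on summands not involving $m$. Define

$$C_m:\mathcal H\oplus\mathcal E\to\mathcal H,\qquad C_m(\phi\oplus e)=\phi+S_me.$$

Two distinct messages share exactly one summand. Therefore

$$C_mC_{m'}^\dagger=\mathbb 1+S_{mm'}S_{m'm}^\dagger=Z_{mm'}\quad\text{for }m<m'.\tag{A6}$$

Let $\mathcal H_1$ be the span of the ranges of all $S_m$, and let $\mathcal H_0$ be its orthogonal complement in $\mathcal H$. Then $\dim\mathcal H_1\le M(M-1)\varepsilon D$, so $\dim\mathcal H_0\ge D/2$. Put

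$$\theta^m_u:=\frac{C_m^\dagger A^m_uC_m}{\dim\mathcal H_0}\ge0.$$

By (A6),

$$\theta^m_u\theta^{m'}_{u'}=0\quad\text{for }m<m'\text{ and }(u,u')\notin\mathcal R.\tag{A7}$$

Let $\mathcal D=\mathcal H_1\oplus\mathcal E$. Each $C_m$ is the identity on $\mathcal H_0$ and maps $\mathcal D$ into $\mathcal H_1$. Hence

$$\sum_u\theta^m_u=\tau+\delta^m,$$

where $\tau$ is the maximally mixed state on $\mathcal H_0$, and $\delta^m\ge0$ acts on $\mathcal D$. Moreover,

$$\operatorname{Tr}\delta^m=\frac{\dim\mathcal H_1+\|S_m\|_2^2}{\dim\mathcal H_0}\le2M^2\varepsilon.$$

Thus $\sigma:=\sum_m\delta^m$ acts on $\mathcal D$, dominates every $\delta^m$, and has trace at most $1/2$.

*Step 2: Equalizing the marginals.* Define

$$\kappa^m_0:=1,\qquad\kappa^m_{\ell+1}:=\sigma^{\otimes(\ell+1)}-\kappa^m_\ell\otimes\delta^m.$$

By induction, $0\le\kappa^m_\ell\le\sigma^{\otimes\ell}$. On $(\mathcal H_0\oplus\mathcal D)^{\otimes K}$, let

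$$\Theta^m_{\ell,u}:=\kappa^m_\ell\otimes\theta^m_u\otimes\tau^{\otimes(K-\ell-1)}\ge0,\qquad0\le\ell<K.$$

Summing over $u$ gives

$$\sum_u\Theta^m_{\ell,u}=\kappa^m_\ell\otimes\tau^{\otimes(K-\ell)}+\big(\sigma^{\otimes(\ell+1)}-\kappa^m_{\ell+1}\big)\otimes\tau^{\otimes(K-\ell-1)}.$$

The sum over $\ell$ telescopes:

$$\sum_{\ell,u}\Theta^m_{\ell,u}=\Sigma-\kappa^m_K,\qquad\Sigma:=\sum_{\ell=0}^K\sigma^{\otimes\ell}\otimes\tau^{\otimes(K-\ell)}.$$

The operator $\Sigma$ does not depend on $m$. We have $\operatorname{Tr}\Sigma\ge1$ and $\operatorname{Tr}\kappa^m_K\le2^{-K}$. The first two claims therefore hold for

$$\rho:=\frac\Sigma{\operatorname{Tr}\Sigma},\qquad\rho^m_{f,u}:=\frac1{\operatorname{Tr}\Sigma}\sum_{\ell\equiv f\ (\mathrm{mod}\ 2)}\Theta^m_{\ell,u}.$$

For the last claim, let $m<m'$ and $(u,u')\notin\mathcal R$. Consider $\Theta^m_{\ell,u}\Theta^{m'}_{\ell',u'}$ with $\ell\equiv\ell'\pmod 2$. If $\ell=\ell'$, the product vanishes by (A7). Otherwise $|\ell-\ell'|\ge2$. In tensor factor number $\min\{\ell,\ell'\}+2$, the operator with the smaller index acts on $\mathcal H_0$, and the other one acts on $\mathcal D$. The product vanishes again. ∎

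Theorem 1 follows by applying Lemma 12 to the measurements of Lemma 11, with $K=\lceil\log_2(1/\varepsilon)\rceil$, and discarding surplus messages. ∎

## Appendix B: Proofs for adversarial errors

### 1. Overlaps forced by a common marginal

The next two lemmas hold in every finite dimension, with constants that do not depend on it. They are also used in Appendix C. For an encoder, write $F^{mm'}_{zz'}:=F(\rho^m_z,\rho^{m'}_{z'})\le1$.

**Lemma 13 (Triangles).** *For any three messages of an encoder, labelled $0,1,2$,*

$$\sum_{z,z',z''}\big(F^{01}_{zz'}F^{12}_{z'z''}F^{20}_{z''z}\big)^{1/3}\ge1.$$

*Proof.* Put $\Phi(X)=\operatorname{Tr}|X|^{1/3}$. We use two standard facts [25]: $\Phi$ is subadditive (Rotfel'd's inequality), and $\Phi(XYZ)\le(\|X\|_1\|Y\|_1\|Z\|_1)^{1/3}$ (Hölder's inequality). Since also $\Phi(X^\dagger X)=\Phi(XX^\dagger)$, equation (5) gives

$$1=\Phi(\rho^3)\le\sum_z\Phi(\rho\rho^0_z\rho)=\sum_z\Phi\Big(\sqrt{\rho^0_z}\,\rho^2\sqrt{\rho^0_z}\Big).$$

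Expand the two middle factors of $\rho$ using the decompositions (5) of messages $1$ and $2$. For a fixed triple $z,z',z''$, let $\alpha,\alpha',\alpha''$ be the corresponding operators of the three messages. The resulting term is

$$\sqrt\alpha\,\alpha'\alpha''\sqrt\alpha=\big(\sqrt\alpha\sqrt{\alpha'}\big)\big(\sqrt{\alpha'}\sqrt{\alpha''}\big)\big(\sqrt{\alpha''}\sqrt\alpha\big).$$

Subadditivity and Hölder's inequality now prove the claim. ∎

**Lemma 14 (Pairs in a common class).** *Partition the inputs into at most $J$ classes, and write $z\sim z'$ for inputs in the same class. Among any $2J$ messages of an encoder, there are $m\ne m'$ with $\sum_{z\sim z'}F^{mm'}_{zz'}\ge1/(2J)$.*

*Proof.* We adapt the vector method of Beigi [26]. If $0\le\alpha,\beta\le\rho$, then $\sqrt\alpha\,\rho^{-1}\sqrt\beta$ is a contraction. Hence

$$|\operatorname{Tr}[\alpha\rho^{-1}\beta]|\le F(\alpha,\beta).\tag{B1}$$

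For a class $c$, put $\rho^m_c=\sum_{z\in c}\rho^m_z$ and $v_c=\sum_m\rho^{-1/2}\rho^m_c$. Then $\sum_cv_c=2J\sqrt\rho$, so the Cauchy–Schwarz inequality gives $\sum_c\|v_c\|_2^2\ge4J$.

Expand this sum over pairs of messages. By (B1) with $\alpha=\beta=\rho^m_c$, the terms with $m=m'$ contribute at most $2J$. Applying (B1) to the individual inputs in the other terms yields

$$\sum_{m\ne m'}\sum_{z\sim z'}F^{mm'}_{zz'}\ge2J.$$

There are fewer than $4J^2$ ordered pairs, which proves the claim. ∎

We also use monotonicity of the fidelity under a two-outcome measurement. For $\alpha,\beta\ge0$ and $0\le\Lambda\le\mathbb 1$, it implies

$$F(\alpha,\beta)\le\sqrt{\operatorname{Tr}[\alpha(\mathbb 1-\Lambda)]\operatorname{Tr}\beta}+\sqrt{\operatorname{Tr}\alpha\,\operatorname{Tr}[\beta\Lambda]}.\tag{B2}$$

### 2. Proof of Theorem 2

*Proof of achievability.* Apply Theorem 1 with $k=2$. Alice converts her outcome $(f,u)$ into a transmitted word as follows.

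- With activation, she sends $f$ as the protected bit and $u$ as the word.
- For $q\ge4$, she sends the word whose $i$th symbol is the pair $(f,u_i)$.
- For $q=2$ without activation, she replaces each pair $(f,u_i)$ by the three bits $(f,u_i,f+u_i)$. Distinct pairs give triples at distance two.

Consider two outcomes that belong to different messages and leave Bob with non-orthogonal operators. In the first case, their protected bits differ, or their words have relative distance at least $1-\gamma$. In the second case, the relative distance is at least $1-\gamma$. In the third, it is at least $\frac23(1-\gamma)$.

Suppose that $t$ is less than half of the corresponding absolute distance. Given the received data $y$, let $\Lambda^m_y$ project onto the span of the ranges of all $\rho^m_{f,u}$ that could have produced $y$ with at most $t$ errors. These projections are mutually orthogonal for different $m$, so they extend to a POVM. Bob can then fail only on the remainder outcome, which has probability at most $\varepsilon$.

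Since $\varepsilon$ is arbitrary at fixed length, the infimum of the failure probability is zero. In the third case, lengths not divisible by three are handled by padding. Letting $\gamma\to0$ gives the lower bounds.

*Proof of optimality.* Consider a code with failure probability at most $\varepsilon$. Suppose that inputs $z,z'$ can be corrupted into the same $y$. For $m\ne m'$, we have $\Lambda^m_y\le\mathbb 1-\Lambda^{m'}_y$, so (B2) with $\Lambda=\Lambda^m_y$ gives

$$F^{mm'}_{zz'}\le2\sqrt\varepsilon.\tag{B3}$$

Let $q=2$ and $t\ge n/3$, without activation. The pairwise distances of three binary words sum to at most $2n$. Thus every triple contains a pair at distance at most $2t$, and (B3) applies to that pair. Lemma 13 gives $1\le8^n(2\sqrt\varepsilon)^{1/3}$, that is, $\varepsilon\ge2^{-18n-2}$.

Now let $q$ be arbitrary and $t\ge n/2$, with activation. Then (B3) applies to all inputs with the same protected bit. If there are at least four messages, Lemma 14 with $J=2$ gives $1/4\le4q^{2n}\sqrt\varepsilon$. Hence $\tau_q\le\tau_q^{\rm a}\le1/2$. ∎

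## Appendix C: Proofs for error exponents

### 1. Error probability and overlaps

**Lemma 15 (Decoding).** *Let $\rho$ be a state. Let $\rho^m_z\ge0$, for $z\in\Omega$, satisfy $\sum_z\rho^m_z\le\rho$ and $\sum_z\operatorname{Tr}\rho^m_z\ge1-\varepsilon$ for every $m$. Assign to each $z$ a channel input, and let $P_z$ be its output distribution. Suppose that*

$$\sum_y\min\{P_z(y),P_{z'}(y)\}\le\pi_0\quad\text{whenever }m\ne m'\text{ and }\rho^m_z\rho^{m'}_{z'}\ne0.$$

*Then there is a decoder for which every message has error probability at most $\varepsilon+|\Omega|\pi_0$.*

*Proof.* Call $z'$ a *rival* of $(m,z)$ if $\rho^m_z\rho^{m'}_{z'}\ne0$ for some $m'\ne m$. Say that $(m,z)$ *wins* at $y$ if $P_z(y)>P_{z'}(y)$ for all its rivals $z'$.

Two winners with different messages have orthogonal operators. Otherwise each would be a rival of the other, and each would be strictly more likely than the other. Let $\Lambda^m_y$ project onto the span of the ranges of the winners with message $m$, and extend these projections to a POVM.

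Bob decodes correctly whenever the actual pair $(m,z)$ wins. Given $(m,z)$, each rival prevents this with probability at most $\pi_0$. A union bound over the rivals and the remainder outcome completes the proof. ∎

**Lemma 16 (Fidelity bound).** *Suppose that some messages of a code each have error probability at most $\varepsilon>0$. There are numbers $a^m_z\ge0$ with $\sum_z(a^m_z)^2\le2$ such that, for any two distinct such messages,*

$$F^{mm'}_{zz'}\le\sqrt{\frac{\varepsilon}{\pi(z,z')}}\ a^m_za^{m'}_{z'}\quad\text{whenever }\pi(z,z')>0.$$

*Proof.* Let $V$ be the channel. Put

$$p^m_z=\operatorname{Tr}\rho^m_z,\qquad e^m_z=\sum_yV(y|z)\operatorname{Tr}[\rho^m_z(\mathbb 1-\Lambda^m_y)],\qquad a^m_z=\sqrt{p^m_z+e^m_z/\varepsilon}.$$

Then $\sum_z(a^m_z)^2\le2$. Write $\pi=\pi(z,z')$ and consider the test

$$\Lambda=\frac1\pi\sum_y\min\{V(y|z),V(y|z')\}\,\Lambda^m_y.$$

It satisfies $\operatorname{Tr}[\rho^m_z(\mathbb 1-\Lambda)]\le e^m_z/\pi$ and $\operatorname{Tr}[\rho^{m'}_{z'}\Lambda]\le e^{m'}_{z'}/\pi$. By (B2) and the Cauchy–Schwarz inequality,

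$$\sqrt\pi\,F^{mm'}_{zz'}\le\sqrt{e^m_zp^{m'}_{z'}}+\sqrt{p^m_ze^{m'}_{z'}}\le\sqrt\varepsilon\,a^m_za^{m'}_{z'}.\qquad∎$$

### 2. Proof of Theorem 4

*Proof of achievability.* Fix $s\in(0,1)$, $k\ge2$ and $c:\mathbb Z_k\to\mathcal X$. Let $E\ge0$ be a finite number not exceeding $\frac1k\sum_j\mu_s(c_j,c_{j+1})$. Fix also $\gamma\in(0,1)$ and an integer $L\ge1$, and apply Theorem 1.

Alice sends $f$ through the noiseless bit. She replaces each symbol $u_i$ by $L$ repetitions of the block

$$(c_{u_i},c_{u_i+1},\dots,c_{u_i+k-1}).$$

The transmitted word has length $nkL$.

Outcomes with different flags have overlap zero. Each index with $u'_i=u_i+1$ contributes at least $kLE$ to $\mu_s$, and all other contributions are non-negative. By (3) and Theorem 1(b), Lemma 15 applies with $|\Omega|=2k^n$ and $\pi_0=e^{-(1-\gamma)nkLE}$.

Choose $\varepsilon\le\pi_0$ in Theorem 1. The error probability is then at most $3k^n\pi_0$. After padding to arbitrary block lengths, these codes have a positive asymptotic rate. Hence

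$$E^{\rm EA,a}(0^+,W)\ge(1-\gamma)E-\frac{\log k}{kL}.$$

Let $L\to\infty$ and $\gamma\to0$, and optimize over the remaining choices.

*Proof of optimality.* The bound by $U(W)$ is (6). For the other bound, assume that $E_\circ(W)<\infty$.

Partition the $2|\mathcal X|^n$ inputs $(f,x)$ according to $f$ and the composition of $x$. There are at most $J=2(n+1)^{|\mathcal X|}$ classes. If $x$ and $x'$ have the same composition, the directed multigraph with edges $(x_i,x'_i)$ has equal in-degree and out-degree at every vertex. It therefore decomposes into cycles and loops. Loops contribute zero to $\mu_s$, so $\mu_s(x,x')\le nE_\circ(W)$ for every $s$. By (3), inputs in the same class have overlap at least

$$\pi_*:=e^{-nE_\circ(W)-c_W\sqrt n}.$$

Consider a code of rate $R>0$ with average error probability at most $\varepsilon/2$, where $\varepsilon>0$. At least half of its messages have error probability at most $\varepsilon$. For large $n$, there are at least $2J$ such messages. Lemmas 14 and 16 give a pair $m\ne m'$ with

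$$\frac1{2J}\le\sqrt{\frac\varepsilon{\pi_*}}\Big(\sum_za^m_z\Big)\Big(\sum_{z'}a^{m'}_{z'}\Big)\le4|\mathcal X|^n\sqrt{\frac\varepsilon{\pi_*}}.$$

Thus $\varepsilon\ge\pi_*/(64J^2|\mathcal X|^{2n})$. Since $J$ is polynomial in $n$, the claim follows. ∎

### 3. Proof of Theorem 6

*Proof of achievability.* Fix $c_1,\dots,c_4\in\mathcal X$. Let $E\ge0$ be a finite number not exceeding $\frac16\sum_{i<j}d_B(c_i,c_j)$. Apply Theorem 1 with $k=2$.

Alice replaces each pair $(f,u_i)$ by $L$ repetitions of the block $(c_{\phi(f,u_i)})_\phi$, where $\phi$ runs over the $24$ bijections from $\{0,1\}^2$ to $\{1,2,3,4\}$. Two distinct pairs then contribute at least $24LE$ to $\mu_{1/2}$.

Consider non-orthogonal outcomes of different messages. If their flags differ, then $(f,u_i)\ne(f',u'_i)$ for every $i$. If their flags agree, this holds for at least $(1-\gamma)n$ indices by Theorem 1(b). So Lemma 15 applies with $|\Omega|=2^{n+1}$ and $\pi_0=e^{-(1-\gamma)24nLE}$, at block length $24nL$. As in Appendix C.2, we obtain

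$$E^{\rm EA}(0^+,W)\ge(1-\gamma)E-\frac{\log2}{24L}.$$

Let $L\to\infty$ and $\gamma\to0$, and optimize over $E$ and the four letters.

*Proof of optimality.* The bound by $U(W)$ is (6). For the other bound, assume that $E_3(W)<\infty$. By (3), every triple of input words satisfies

$$\big(\pi(x,x')\,\pi(x',x'')\,\pi(x'',x)\big)^{1/3}\ge\pi_*:=e^{-nE_3(W)-c_W\sqrt n}.$$

Consider a code with at least six messages and average error probability at most $\varepsilon/2$, where $\varepsilon>0$. It has three messages, labelled $0,1,2$, with error probability at most $\varepsilon$. Inserting Lemma 16 into Lemma 13 gives

$$1\le\sqrt{\frac\varepsilon{\pi_*}}\ \prod_{m=0}^2\sum_x(a^m_x)^{2/3}.$$

By Hölder's inequality, each of the three sums is at most $2^{1/3}|\mathcal X|^{2n/3}$. Hence $\varepsilon\ge\pi_*/(4|\mathcal X|^{4n})$, which proves the claim. ∎
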